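# Observing Concave and Convex Sub-Rewards Separately Halves the Nonconvex Dimension of a Bandit

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much a bandit gains from observing its sub-rewards separately when no parametric model is available. The arms form the cube $[0,1]^d$. The reward is the sum of an unknown concave function of all coordinates and an unknown convex function of $r$ known coordinates. Both are bounded and Lipschitz, and both may change in every slot according to an arbitrary sequence fixed in advance. For fixed $d$ and Lipschitz constant, and up to logarithmic factors, the minimax regret is $T^{(r+2)/(r+4)}$ if the two sub-rewards are observed separately, and $T^{(r+1)/(r+2)}$ if only their sum is observed. Separate observation thus replaces $r$ by $r/2$. The same rule holds for every switching cost and for comparators that change a given number of times. With separate observation, the upper bound is polynomial in $d$ for fixed $r$ and polylogarithmic in the Lipschitz constant. The results are information-theoretic, and the policy is not computationally efficient. They apply to multi-cell coverage optimization without a propagation model.**

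***Index Terms*—Multi-armed bandit, decomposable rewards, difference of convex functions, switching costs, minimax regret, coverage optimization.**

## I. Introduction

A small base station that raises its power serves its own users better and disturbs its neighbors more. The resulting objective may have several peaks, but it is assembled from simple parts that the network measures separately. Shen, Zhou, Tekin and van der Schaar [1] built their generalized global bandit on this observation. They proved that greedy play has bounded regret when the sub-rewards are known, suitably invertible functions of a fixed unknown parameter.

That guarantee uses both the decomposition and the parametric model. The model is the fragile ingredient. Propagation and traffic change over time, and the simulations in [1] show that a policy built on the wrong structure can lose to one that uses none. This raises a basic question: *what is the decomposition worth on its own?*

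We answer it for concave and convex sub-rewards. As functions of the transmit powers, the coverage term of [1] is concave and the leakage term is convex (Section IV). We keep these shapes and discard the formulas. We also allow many cells, an arbitrarily changing environment, and a cost for each change of power.

Suppose that the convex sub-reward depends on $r$ of the $d$ coordinates. Table I lists the minimax regret exponents that we obtain.

**TABLE I.** Exponent of $T$ in the minimax regret against the best fixed arm

| Feedback | No switching cost | Fixed positive switching cost |
|---|---|---|
| Total reward | $(r+1)/(r+2)$ | $(r+2)/(r+3)$ |
| Sub-rewards | $(r+2)/(r+4)$ | $(r+4)/(r+6)$ |

The two rows differ for a geometric reason. A sharp concave peak and a sharp convex valley can cancel everywhere except on a tiny set, so their sum can hide a narrow spike. Either part alone would reveal the spike from far away. Once the parts are observed, a few measurements can certify that a whole region contains no spike.

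The contributions are as follows. All of them are under Assumption 1 below.

- We give a policy for sub-reward feedback whose regret exponent depends on $r$ but not on $d$. It needs no smoothness and handles switching costs and changing comparators (Theorem 1).
- We give the corresponding bound when only the total reward is observed (Theorem 2).
- We prove lower bounds that match both, up to logarithmic factors for fixed dimension and Lipschitz constant, jointly in the horizon, the switching cost and the number of comparator changes (Theorem 3).

Section II reviews earlier work. Section III contains the model, the policy and the proofs. Section IV treats coverage optimization, and Section V concludes.

## II. Related Work

### A. Bandits With Decomposed or Shape-Constrained Rewards

Global bandits [2] and their generalization [1] assume known reward functions. Bayesian approaches to power assignment [3] and to decomposed or composite feedback [4], [5] rely on a prior or a kernel. Shape constraints alone have been used for adaptive sampling of a convex function of one variable [6], and for learning multivariate distribution functions from one-bit queries [7]. We know of no earlier minimax analysis of a bandit with separately observed concave and convex parts.

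### B. Continuum-Armed and Convex Bandits

Lipschitz bandits in dimension $d$ have regret exponent $(d+1)/(d+2)$ [8], [9]. This is what generic results give for our class. The exponent $(d+2)/(d+4)$ is known for rewards with two bounded derivatives [10]. Indeed, if the concave part has bounded curvature, a fixed grid already attains it. For $r=d$, our result says that observing the decomposition substitutes for this smoothness.

The case $r=0$ is adversarial bandit convex optimization. There, regret $\mathrm{poly}(d)\sqrt T$ up to logarithms is due to Bubeck and Eldan [11], and sharper dependence on $d$ than ours is known [12], [13]. Our Lemma 1 adapts Lattimore's idea [12] of comparing values along rays that cross a level set.

The policy is a form of exploration by optimization [14]–[16], combined with fixed-share weights [17] and blocking [18]. The lower bound for switching costs uses the multi-scale random walk of Dekel, Ding, Koren and Peres [19].

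### C. Difference-of-Convex Optimization

Differences of convex functions are a standard framework for global optimization [20] and for wireless power allocation with known channels [21]. The stochastic and online treatments that we know of [22], [23] aim at stationary points rather than global regret.

A convex function of $r$ variables can be approximated to accuracy $\varepsilon$ by about $\varepsilon^{-r/2}$ affine pieces [24]. We need a version with symmetric cells. Lemma 2 is such a version of the known covering bounds for Macbeath regions [25], [26], and we include a proof.

## III. Model-Free Decomposable Bandits and Certificate Policies

### A. The Baseline Formulation

The arm set is $\mathcal K=[0,1]^d$ with $d\ge1$. Fix $0\le r\le d$ and write $x=(y,z)$, where $y$ consists of the first $r$ coordinates. Let $L\ge 1$. Let $\mathcal F$ be the set of pairs $F=(g,h)$ of $L$-Lipschitz functions in which $g:\mathcal K\to[0,1]$ is concave and $h:[0,1]^r\to[0,1]$ is convex. The mean reward is
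$$\mu_F(x)=g(x)+h(y).$$
Any number of concave and convex sub-rewards can be grouped into this form. The set $\mathcal F$ is convex, and it is compact in the norm $\max(\|g\|_\infty,\|h\|_\infty)$.

*Assumption 1:* An unknown sequence $F_t=(g_t,h_t)\in\mathcal F$, $t=1,\dots,T$, is fixed before play. The arm $I_t$ played in slot $t$ produces $X_t^1,X_t^2\in[0,1]$. Given the past and $I_t$, their means are the values of $g_t$ and $h_t$ at $I_t$.

With *sub-reward feedback* the forecaster sees $X_t^1$ and $X_t^2$. With *total feedback* it sees only their sum. Each change of arm costs $C\ge0$. For $1\le S\le T$, the regret is
$$\mathsf{Reg}(T)=\sup_{(x_t)}\ \mathbb E\left[\sum_{t=1}^T\big(\mu_{F_t}(x_t)-\mu_{F_t}(I_t)\big)+C\sum_{t=2}^T\mathbb 1\{I_t\ne I_{t-1}\}\right],$$
where $(x_t)$ ranges over fixed arm sequences with at most $S-1$ changes. The forecaster knows $d,r,L,C,S$ and $T$.

All our rates are expressed through
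$$\varepsilon_s=\min\left\{1,\ \max\left\{\Big(\frac ST\Big)^{\frac1{s+2}},\Big(\frac{CS}T\Big)^{\frac1{s+3}}\right\}\right\}.\tag{1}$$
Put $\ell=\log_2(2dLT)$. The symbols $A_r$ and $a_r$ denote positive constants that depend only on $r$ and may change between occurrences.

We use Minkowski's classical fact [27] that a convex body $K\subset\mathbb R^d$ with centroid at the origin satisfies
$$-K\subset dK,\qquad\text{and hence}\qquad K-K\subset(d+1)K.\tag{2}$$

### B. The Certificate Policy

*1) Model and Algorithm:* Fix $\varepsilon\in(0,1)$ and let $N=\lceil L\sqrt d/\varepsilon\rceil$. Let $\mathcal X$ be the grid of arms with coordinates in $\{(i-\frac12)/N:1\le i\le N\}$. Rounding an arm to $\mathcal X$ changes its mean reward by at most $\varepsilon$.

For a reference pair $\bar F=(\bar g,\bar h)\in\mathcal F$, write $\bar\mu=\mu_{\bar F}$, $\bar\mu^*=\max_{\mathcal K}\bar\mu$ and $\Delta=\bar\mu^*-\bar\mu$.

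*Definition 1:* Let $B\ge1$. An *$(m,B)$-certificate* for $\bar F$ is a partition of $\mathcal X$ into at most $m$ groups, with the following data. Each group $G$ has a level $\gamma_G\ge0$ and a probability measure $\pi_G$ on $\mathcal K$. Each $x\in G$ has two signed measures with $|\lambda_x^1|+|\lambda_x^2|\le B\pi_G$. The linear form
$$U_x(F)=\int g\,d\lambda_x^1+\int h\,d\lambda_x^2$$
must satisfy:

- (i) $U_x(F)\ge\mu_F(x)$ for **every** $F\in\mathcal F$;
- (ii) $U_x(\bar F)\le\bar\mu^*-\gamma_G+B\varepsilon$;
- (iii) $\int\Delta\,d\pi_G\le4\gamma_G$.

Thus $U_x$ is always optimistic. At the reference, it shows $x$ to be suboptimal by an amount comparable to the cost of sampling from $\pi_G$.

A certificate and a distribution $q$ on $\mathcal X$ define a *plan*, which selects an arm $I$ and estimates every reward. Call $G$ *heavy* if $q(G)\ge\varepsilon/m$. Select each heavy group $G$ with probability $q(G)/4$, and in that case draw $I\sim\pi_G$. If no group is selected, play a maximizer of $\bar\mu$. For $x$ in a heavy group $G$, set
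$$\hat\mu(x)=\mathbb 1\{G\text{ selected}\}\,\frac4{q(G)}\sum_{j=1}^2\frac{d\lambda_x^j}{d\pi_G}(I)\,X^j .$$
For all other $x$, set $\hat\mu(x)=2$. When the true pair is $F$, the *cost* of the plan is
$$\mathrm{cost}(F)=\sum_xq(x)\,\mathbb E\hat\mu(x)-\mathbb E\mu_F(I).$$
Since $\mathbb E\hat\mu(x)=U_x(F)$ on heavy groups, the cost is an affine function of $F$ and does not depend on the noise.

---

**Algorithm 1:** The certificate policy.

**Input:** $\varepsilon$, and an $(m,B)$-certificate for each member of a finite $\varepsilon$-net of $\mathcal F$.

**Initialize:** $\tau=\max\{1,\lceil C/\varepsilon\rceil\}$, $\eta=\varepsilon/(4mB)$, $\beta=1/(T+1)$, and $q_1$ uniform on $\mathcal X$.

**For** blocks $t=1,\dots,n=\lfloor T/\tau\rfloor$:

1. Form the plans given by $q_t$ and the input certificates. Choose a mixture of them that minimizes the maximum expected cost over $F\in\mathcal F$, breaking ties by least Euclidean norm.
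2. Draw a plan from the mixture, draw its arm, and hold that arm for $\tau$ slots.
3. Compute $\hat\mu_t$ from the averages of the observations in the block.
4. Set $\displaystyle q_{t+1}(x)=(1-\beta)\frac{q_t(x)e^{\eta\hat\mu_t(x)}}{\sum_{x'}q_t(x')e^{\eta\hat\mu_t(x')}}+\frac\beta{|\mathcal X|}$.

Do not switch in any remaining slots.

---

*2) Regret Analysis:*

*Proposition 1:* Suppose that every member of $\mathcal F$ has an $(m,B)$-certificate. Let $\Lambda=1+S\ln((T+1)|\mathcal X|)$. Then Algorithm 1 satisfies
$$\mathsf{Reg}(T)\le10B\varepsilon T+6mB\Lambda\left(\frac1\varepsilon+\frac C{\varepsilon^2}\right).\tag{3}$$

*Proof:* For every plan and every true pair $F$, Definition 1 gives
$$\mathbb E\hat\mu(x)\ge\mu_F(x),\qquad|\hat\mu(x)|\le\frac{4mB}\varepsilon,\qquad\mathbb E\langle q,\hat\mu^2\rangle\le4+4mB^2\le8mB^2.\tag{4}$$
For the last bound, note that $\mathbb E\hat\mu(x)^2\le4B^2/q(G)$ on a heavy group $G$.

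The groups that are not heavy have total mass at most $\varepsilon$. By (ii) and (iii), the cost of a plan at its own reference is therefore at most
$$\sum_{G\text{ heavy}}q(G)(\bar\mu^*-\gamma_G+B\varepsilon)+2\varepsilon-\bar\mu^*+\sum_{G\text{ heavy}}q(G)\gamma_G\le3B\varepsilon .$$
The cost is $(B+2)$-Lipschitz in $F$. Hence, for each $F\in\mathcal F$, some plan from the net has cost at most $6B\varepsilon$. The costs are continuous and affine on the compact convex set $\mathcal F$. By the minimax theorem [28], the mixture chosen in step 1 has expected cost at most $6B\varepsilon$ for all $F\in\mathcal F$ simultaneously.

By (4), $\eta|\hat\mu_t|\le1$. Using $e^v\le1+v+v^2$ for $v\le 1$, we get
$$\ln\frac{q_{t+1}(x)}{q_t(x)}\ge\ln(1-\beta)+\eta\hat\mu_t(x)-\eta\langle q_t,\hat\mu_t\rangle-\eta^2\langle q_t,\hat\mu_t^2\rangle .$$
Take a sequence $x_1,\dots,x_n\in\mathcal X$ with at most $S-1$ changes, and sum this inequality over each of its constant segments. Since $\beta/|\mathcal X|\le q_t(x)\le1$ and $-n\ln(1-\beta)\le1$,
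$$\sum_{t=1}^n\big(\hat\mu_t(x_t)-\langle q_t,\hat\mu_t\rangle\big)\le\frac\Lambda\eta+\eta\sum_{t=1}^n\langle q_t,\hat\mu_t^2\rangle .$$

The average of the true pairs over a block lies in $\mathcal F$, and the averaged observations have the corresponding means. Take expectations and apply (4) and the cost bound. The regret of the block averages is then at most $8B\varepsilon n+4mB\Lambda/\varepsilon$.

Multiply this by $\tau$. Rounding the comparator adds at most $\varepsilon T$. The blocks in which it changes, together with the remaining slots, add at most $2S\tau$. Switching adds at most $CT/\tau\le\varepsilon T$. Since $\tau\le1+C/\varepsilon$, we obtain (3). ∎

### C. Concave and Convex Sub-Rewards

*1) Construction of Certificates:* A concave function is bounded above by extrapolation, and a convex function by interpolation. We first show that extrapolation needs only logarithmically many groups in any dimension.

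*Lemma 1:* Let $Q\subset\mathbb R^d$ be a convex body. Let $\bar f$ be continuous and concave on $Q$, with maximum $c$ and minimum at least $c-4$. Then $Q$ can be partitioned into at most $\log_2(4/\varepsilon)+2$ groups with the following properties. Each group has a number $\delta\ge\varepsilon$ and a probability measure $\pi$ on $\{\bar f\ge c-\delta\}$. Each $x$ in the group has a signed measure $\lambda_x$ with $|\lambda_x|\le224d^5\pi$ such that

- (a) $\int f\,d\lambda_x\ge f(x)$ for every continuous concave $f$ on $Q$;
- (b) $\int\bar f\,d\lambda_x\le c-\delta+15d^3\varepsilon$.

*Proof:* Let $\zeta=c-\bar f$, and consider the convex bodies $K_j=\{\zeta\le2^j\varepsilon\}$ for $j\ge0$. Place $x$ in group $j$, where $j$ is the least index with $x\in K_j+d(K_j-K_j)$. Since $K_j=Q$ once $2^j\varepsilon\ge4$, the number of groups is as claimed.

For group $j$, put $j'=\max\{j-1,0\}$, $K=K_{j'}$ and $\delta=2^{j'}\varepsilon$. Move the origin to the centroid of $K$. If $x^*$ maximizes $\bar f$, convexity of $\zeta$ gives $K_j\subset2K-x^*$. Hence $x\in K+(2d+1)(K-K)$, and (2) gives $x\in7d^2K$.

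Set $\theta_0=1/(14d^3)$ and $K'=(1-\frac1{2d})K$. Then
$$\operatorname{vol}K'\ge\tfrac12\operatorname{vol}K,\qquad\theta_0x+(1-\theta_0)K'\subset K.\tag{5}$$

In each of the two cases below, we construct a random $w\in K$ and a number $\theta=\theta(w)\in[0,1)$ such that $v=\theta x+(1-\theta)w$ lies in $K$. We then define $\lambda_x$ by
$$\int f\,d\lambda_x=\frac{\mathbb E f(v)-\mathbb E[(1-\theta)f(w)]}{\mathbb E\theta}.$$
Concavity gives (a). Moreover,
$$\int\bar f\,d\lambda_x=c-\frac{\mathbb E\zeta(v)-\mathbb E[(1-\theta)\zeta(w)]}{\mathbb E\theta}.\tag{6}$$

*Case $j=0$.* Let $\pi$ be uniform on $K$, let $w$ be uniform on $K'$, and let $\theta=\theta_0$. By (5), both $v$ and $w$ are uniform on subsets of $K$ of relative volume at least $1/4$. Thus $|\lambda_x|\le56d^3\pi$. The right side of (6) is at most $c+14d^3\varepsilon$, which gives (b) because $\delta=\varepsilon$.

*Case $j\ge1$.* Now $x\notin K+d(K-K)$, and in particular $x\notin K$. Let $w$ be uniform on $K$, and let $v$ be the last point of $K$ on the segment from $w$ to $x$. Continuity gives $\zeta(v)=\delta$, while $\zeta(w)\le\delta$. So (6) is at most $c-\delta$. By (5), $\mathbb E\theta\ge\theta_0/2$.

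It remains to dominate the law of $v$ by a measure that does not depend on $x$. Let $\nu$ be the cone probability measure on $\partial K$,
$$d\nu=\frac{\langle v,\mathbf n(v)\rangle}{d\operatorname{vol}K}\,d\sigma,$$
where $\mathbf n$ is the outer unit normal and $\sigma$ is surface measure.

Use polar coordinates centered at $x$. Suppose that the ray in direction $\omega$ enters $K$ at $v=x+s_1\omega$ and leaves it at $v'=x+s_2\omega$. The direction of $w-x$ has density $(s_2^d-s_1^d)/(d\operatorname{vol}K)$. On the part of $\partial K$ visible from $x$, we have $s_1^d\,d\omega=\langle x-v,\mathbf n\rangle\,d\sigma$. With $\varrho=s_2/s_1-1$, the density of $v$ with respect to $\sigma$ is therefore
$$\frac{\big((1+\varrho)^d-1\big)\langle x-v,\mathbf n\rangle}{d\operatorname{vol}K}.$$
Note that $v-v'=\varrho(x-v)$. If $\varrho>1/d$, then $x\in K+d(K-K)$, which is excluded. Hence $\varrho\le 1/d$ and $(1+\varrho)^d-1\le2d\varrho$. Also, by (2),
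$$\varrho\langle x-v,\mathbf n\rangle=\langle v-v',\mathbf n\rangle\le(d+1)\langle v,\mathbf n\rangle .$$
So the law of $v$ is at most $4d^2\nu$. Let $\pi$ be the average of $\nu$ and the uniform distribution on $K$. Then $|\lambda_x|\le28d^3\cdot8d^2\,\pi=224d^5\pi$. ∎

Applying (a) to an affine function and to its negative shows that $\lambda_x$ reproduces affine functions exactly at $x$.

We turn to interpolation. Write
$$D_u\varphi(y)=\varphi(y+u)+\varphi(y-u)-2\varphi(y).$$
A *stencil* in $\mathbb R^r$ consists of the $2r+1$ points $y_0$ and $y_0\pm u_k$, where $u_1,\dots,u_r$ is a basis. Its *cell* is the set $O$ of points $y=y_0+\sum_kc_ku_k$ with $\sum_k|c_k|\le1$. Its *core* is the subset where $\sum_k|c_k|\le\frac12$.

For $y\in O$, define
$$\mathsf A\varphi(y)=\varphi(y_0)+\tfrac12\sum_kc_k\big(\varphi(y_0+u_k)-\varphi(y_0-u_k)\big),$$
$$\mathsf H\varphi(y)=\Big(1-\sum_k|c_k|\Big)\varphi(y_0)+\sum_k|c_k|\,\varphi\big(y_0+\operatorname{sgn}(c_k)u_k\big).$$
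The function $\mathsf A\varphi$ is affine in $y$. If $\varphi$ is convex on $O$, then with $e=\frac12\sum_k|c_k|D_{u_k}\varphi(y_0)$,
$$\mathsf A\varphi(y)-e\le\varphi(y)\le\mathsf H\varphi(y)=\mathsf A\varphi(y)+e.\tag{7}$$
The upper bound is Jensen's inequality. The lower bound follows by applying it at $2y_0-y$ and using $\varphi(y)\ge2\varphi(y_0)-\varphi(2y_0-y)$.

*Lemma 2:* Let $r\ge1$, and let $\varphi$ be convex on $[-3,3]^r$ with oscillation at most $2$. There are at most $A_r\varepsilon^{-r/2}$ stencils in $[-2,2]^r$ whose cores cover $[-1,1]^r$ and which satisfy $D_{u_k}\varphi(y_0)\le\varepsilon$ for all $k$.

*Proof:* The function $\varphi$ is $2\sqrt r$-Lipschitz on $[-2,2]^r$. Extend it from that cube to a convex function on $\mathbb R^r$ with the same Lipschitz constant. Put
$$\psi(y)=\varphi(y)+|y|^2,\qquad E(y)=\{u:D_u\psi(y)\le\varepsilon\}.$$
Each $E(y)$ is a symmetric convex body. It lies in the unit ball and contains a ball of radius $a_r\varepsilon$. We use repeatedly that $D_{tu}\psi\le tD_u\psi$ for $0\le t\le1$.

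*Step 1: covering.* Let $\kappa=1/(8r)$, $u\in E(y)$ and $y'=y+\kappa u$. We claim that
$$E(y')\subset\tfrac32E(y),\qquad E(y)\subset\tfrac53E(y').\tag{8}$$
Convexity gives
$$(1+\kappa)\psi(y)-\kappa\psi(y-u)\le\psi(y')\le(1-\kappa)\psi(y)+\kappa\psi(y+u).$$
For $v\in E(y')$, write
$$y\pm\frac v{1+\kappa}=\frac{(y'\pm v)+\kappa(y-u)}{1+\kappa}.$$
The upper bound on $\psi(y')$ yields $D_{v/(1+\kappa)}\psi(y)\le\varepsilon(1+2\kappa)/(1+\kappa)$. Hence $v\in(1+2\kappa)E(y)$.

For $v\in E(y)$, write $y'\pm(1-\kappa)v=\kappa(y+u)+(1-\kappa)(y\pm v)$. The lower bound on $\psi(y')$ yields $D_{(1-\kappa)v}\psi(y')\le(1+\kappa)\varepsilon$. Hence $v\in\frac{1+\kappa}{1-\kappa}E(y')$. This proves (8).

Choose a maximal set of points $y_i\in[-1,1]^r$ such that the sets $y_i+\kappa E(y_i)$ are disjoint. It is finite. For any $y\in[-1,1]^r$, the set $y+\kappa E(y)$ meets some $y_i+\kappa E(y_i)$. Applying (8) at a common point gives $E(y)\subset\frac52E(y_i)$. Therefore
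$$y\in y_i+4\kappa E(y_i)=y_i+\tfrac1{2r}E(y_i).$$

Choose $u_1,\dots,u_r\in E(y_i)$ with maximal absolute determinant. By Cramer's rule, every point of $E(y_i)$ has coordinates in $[-1,1]$ in this basis. So the core of the stencil centered at $y_i$ contains $y$, and $D_{u_k}\varphi(y_i)\le\varepsilon$.

The body $E(y_i)$ contains the cross-polytope of this basis. Its polar $E(y_i)^\circ$ contains the cross-polytope of the dual basis. Consequently
$$\operatorname{vol}E(y_i)\cdot\operatorname{vol}E(y_i)^\circ\ge(2^r/r!)^2.\tag{9}$$

*Step 2: a set of slopes for each point.* Fix $y\in[-1,1]^r$ and a subgradient $p_0$ of $\psi$ at $y$. Let
$$Z=\{v:\psi(y+v)-\psi(y)-\langle p_0,v\rangle\le\varepsilon/2\},\qquad P=p_0+\tfrac\varepsilon2Z^\circ .$$
Every $p\in P$ satisfies
$$\psi(y+v)\ge\psi(y)+\langle p,v\rangle-\varepsilon\quad\text{for all }v .$$
This is immediate for $v\in Z$. For $v\notin Z$, it follows from convexity along the ray through $v$.

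Since $Z\cap(-Z)\subset E(y)$, we have $E(y)^\circ\subset Z^\circ-Z^\circ$, so $\frac\varepsilon2E(y)^\circ\subset P-P$. Let $p_y$ be the centroid of $P$, and let $b=1/(4(r+1))$. By (2), $p_y+2b\varepsilon E(y)^\circ\subset P$.

Define $\Pi(y)=p_y+b\varepsilon E(y)^\circ$. For $p\in\Pi(y)$ we have $p+b\varepsilon E(y)^\circ\subset P$. Hence the function $\Phi=\psi-\langle p,\cdot\rangle$ satisfies
$$\Phi(y+v)\ge\Phi(y)+b\varepsilon\|v\|_{E(y)}-\varepsilon\quad\text{for all }v,\tag{10}$$
where $\|\cdot\|_{E(y)}$ is the norm with unit ball $E(y)$. Taking unit vectors $v$ shows that $\Pi(y)$ lies in the ball of radius $A_r$ about the origin.

*Step 3: counting.* Suppose that $p\in\Pi(y_i)\cap\Pi(y_j)$. By (10) at $y_j$, we have $\Phi\ge\Phi(y_j)-\varepsilon$ everywhere. For $u\in E(y_j)$, it follows that
$$\Phi(y_j+u)\le2\Phi(y_j)+\varepsilon-\Phi(y_j-u)\le\Phi(y_j)+2\varepsilon\le\Phi(y_i)+3\varepsilon .$$
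Now (10) at $y_i$ gives
$$y_j+E(y_j)\subset y_i+(4/b)E(y_i).$$
Exchanging $i$ and $j$ gives $\operatorname{vol}E(y_j)\ge(b/4)^r\operatorname{vol}E(y_i)$.

The sets $y_j+\kappa E(y_j)$ are disjoint. Comparing volumes shows that each $p$ belongs to at most $(16/(\kappa b^2))^r$ of the sets $\Pi(y_j)$. Hence $\sum_i\operatorname{vol}\Pi(y_i)\le A_r$. Disjointness also gives $\sum_i\operatorname{vol}E(y_i)\le A_r$.

Finally, (9) and the inequality of arithmetic and geometric means give
$$\operatorname{vol}E(y_i)+\operatorname{vol}\Pi(y_i)\ge a_r\varepsilon^{r/2}.$$
Summing over $i$ bounds the number of stencils. ∎

The two lemmas cannot simply be applied to $\bar g$ and $\bar h$ separately. A stencil suited to $\bar h$ may contain points where $\bar g$ is poor, and these would be too costly to sample. We avoid this by adapting the stencils to the partial maximum of $\bar g$ as well.

*Proposition 2:* Every $\bar F\in\mathcal F$ has an $(m,B)$-certificate with
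$$B=460d^5,\qquad m\le A_r\big(\log_2(2N)\big)^{r+1}\varepsilon^{-r/2}.$$

*Proof:* Define
$$M(y)=\max_z\bar g(y,z),\qquad\varphi=\bar h-M,\qquad\Delta_1(y)=\bar\mu^*-M(y)-\bar h(y)=\min_z\Delta(y,z).$$
The function $M$ is concave. So $\varphi$ is convex, and its oscillation is at most $2$.

The intervals $[2^{-k-1},2^{-k}]$ for $1\le k\le\lceil\log_2N\rceil$, together with their reflections about $\frac12$, cover all grid coordinates. Each stays inside $[0,1]$ when tripled about its center. Apply Lemma 2, after rescaling, to $\varphi$ on each product of $r$ such intervals. This gives at most $A_r(\log_2(2N))^r\varepsilon^{-r/2}$ stencils in $[0,1]^r$. Assign each $x=(y,z)\in\mathcal X$ to one stencil whose core contains $y$. For $r=0$, use a single one-point stencil.

Fix a stencil with cell $O$. Let $Q$ be the product of its core with $[0,1]^{d-r}$, and let $\Gamma=\min_Q\Delta$. The second differences of $\bar h$ and $-M$ are nonnegative and add up to those of $\varphi$. By (7), on $O$,
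$$|\bar h-\mathsf A\bar h|\le\tfrac\varepsilon2,\qquad\mathsf H\bar h\le\mathsf A\bar h+\tfrac\varepsilon2,\qquad|\Delta_1-\mathsf A\Delta_1|\le\tfrac\varepsilon2.\tag{11}$$

Choose $y'$ in the core with $\Delta_1(y')=\Gamma$. For $v\in O$, the point $v'=(4y'-v)/3$ also lies in $O$. Since $\mathsf A\Delta_1$ is affine and $\Delta_1\ge0$, (11) gives
$$\Delta_1(v)\le4\mathsf A\Delta_1(y')-3\mathsf A\Delta_1(v')+\tfrac\varepsilon2\le4\Gamma+4\varepsilon.\tag{12}$$
Lift each stencil point $v$ to an arm $(v,z)$ with $\bar g(v,z)=M(v)$. By (12), each lifted point has gap at most $4\Gamma+4\varepsilon$.

Now apply Lemma 1 on $Q$ to the concave function $\bar f(y,z)=\bar g(y,z)+\mathsf A\bar h(y)$. By (11), $|\bar f-\bar\mu|\le\varepsilon/2$. So its maximum $c$ is within $\varepsilon/2$ of $\bar\mu^*-\Gamma$. Split the grid points assigned to this stencil according to the groups of Lemma 1. The total number of groups is then as claimed.

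For a group $G$ with data $\delta$ and $\pi$, put $\gamma_G=\Gamma+\delta$. Let $\pi_G$ be the average of $\pi$ and the uniform distribution on the lifted stencil. For $x=(y,z)\in G$, define
$$U_x(F)=\int g\,d\lambda_x+\mathsf Hh(y),$$
where the values of $h$ are read at the lifted points. The two measures in this form have absolute values adding up to at most $(448d^5+2(2r+1))\pi_G\le B\pi_G$.

Property (i) follows from Lemma 1(a) and (7). For (ii), recall that $\lambda_x$ reproduces affine functions. Hence
$$U_x(\bar F)\le\int\bar f\,d\lambda_x+\tfrac\varepsilon2\le\bar\mu^*-\gamma_G+(15d^3+1)\varepsilon .$$
For (iii), every point in the support of $\pi$ has gap at most $\Gamma+\delta+\varepsilon\le2\gamma_G$. Every lifted point has gap at most $4\gamma_G$, because $\delta\ge\varepsilon$. ∎

*2) Regret Analysis:*

*Theorem 1:* Under Assumption 1 with sub-reward feedback, there is a policy with
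$$\mathsf{Reg}(T)\le A_r\,d^6\,\ell^{\,r+2}\;T\varepsilon_{r/2}.$$

*Proof:* Put $s=r/2$ and $\varepsilon=\varepsilon_s$. If $\varepsilon=1$, hold a single arm, which has regret at most $2T$. Otherwise run Algorithm 1 with the certificates of Proposition 2.

Since $\varepsilon\ge T^{-1/2}$, we have $m\le A_r\ell^{r+1}\varepsilon^{-s}$ and $\Lambda\le A_rSd\ell$. By (1),
$$S\varepsilon^{-s-1}\le\varepsilon T,\qquad CS\varepsilon^{-s-2}\le\varepsilon T.$$
Substituting these bounds in (3) proves the theorem. ∎

### D. Total Feedback

*Theorem 2:* Under Assumption 1 with total feedback, there is a policy with
$$\mathsf{Reg}(T)\le A_r\,d^6(L\sqrt d)^r\,\ell^2\;T\varepsilon_r.$$

*Proof:* We construct certificates with $\lambda_x^1=\lambda_x^2$. Their estimates use only $X^1+X^2$.

If $r=d$, make each grid point $x$ a group of its own. Take $\pi_G=\lambda_x^1=\lambda_x^2$ to be the point mass at $x$, and set $\gamma_G=\Delta(x)$.

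If $r<d$, consider each of the $N^r$ grid values of $y$. For every $F\in\mathcal F$, the function $z\mapsto\mu_F(y,z)$ is concave. Apply Lemma 1 to $\bar\mu(y,\cdot)$ in dimension $d-r$. Take $\pi_G=\pi$, $\lambda_x^1=\lambda_x^2=\lambda_x$ and $\gamma_G=\min_z\Delta(y,z)+\delta$.

In both cases Definition 1 holds with $B=460d^5$ and $m\le N^r(\log_2(4/\varepsilon)+2)$. Conclude as in Theorem 1, with $s=r$. ∎

### E. Lower Bounds

*Theorem 3:* Let $s=r/2$ for sub-reward feedback and $s=r$ for total feedback. For every policy, there is an environment satisfying Assumption 1 in which
$$\mathsf{Reg}(T)\ge\frac{a_r\,T\varepsilon_s}{\log_2^2(2T)}.$$
If $C=0$, the logarithmic factor can be omitted. If also $S=1$, the environment can be taken to be stationary.

*Proof:* We first treat $S=1$ with horizon $n$.

*Instances.* For all sufficiently small $\varepsilon\le1/8$, depending only on $r$, we construct $m\ge\max\{2,a_r\varepsilon^{-s}\}$ functions $b_\chi:\mathcal K\to[0,1]$ with $\max b_\chi=1$ and $\sum_\chi b_\chi\le1$. For each $|W|\le\frac14$, we also construct a pair $(g,h)\in\mathcal F$ with
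$$g+h=\tfrac34+\varepsilon b_\chi+W.$$

If $r=0$, let $b_1$ be the first coordinate of the arm and let $b_2=1-b_1$. Take $h=\frac12$ and $g=\frac14+\varepsilon b_\chi+W$.

If $r\ge1$, divide $[0,1]^r$ into $m=k^r$ equal cubes with centers $y_\chi$.

- For sub-reward feedback, take $k=\lfloor1/(8\sqrt{r\varepsilon})\rfloor$ and $b_\chi=(1-4k^2|y-y_\chi|^2)_+^2$. Set
$$g=\tfrac12-\frac{|y|^2}{8r},\qquad h=\tfrac14+\frac{|y|^2}{8r}+\varepsilon b_\chi+W.$$
The function $b_\chi+8k^2|y|^2$ is convex, and $8k^2\varepsilon\le1/(8r)$. So $h$ is convex.

- For total feedback, take $k=\lfloor1/(16\sqrt r\,\varepsilon)\rfloor$, $\varrho=|y-y_\chi|/(8\sqrt r)$ and $b_\chi=(1-\varrho/\varepsilon)_+$. Set
$$g=\tfrac12-\varrho,\qquad h=\tfrac14+\max\{\varrho,\varepsilon\}+W.$$

All these sub-rewards are $1$-Lipschitz and take values in $[0,1]$. In each case, one of them is independent of $W$ and takes values in $[\frac38,\frac12]$. Generate that one without noise, and generate the other so that the total is a variable $Y_t$ specified below. Under sub-reward feedback, the noiseless part does not depend on $\chi$. In all cases, therefore, the forecaster learns only $Y_t$.

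Draw $\chi$ uniformly. Let $\mathbb P_\chi$ be the law of the play, and let $\mathbb P_0$ be the law obtained by replacing $b_\chi$ with zero. Suppose that
$$\frac1m\sum_\chi\mathrm{KL}(\mathbb P_0\|\mathbb P_\chi)\le\frac1{32}.\tag{13}$$
Pinsker's inequality bounds the average total variation distance by $1/8$. Since $\sum_\chi b_\chi\le1$, it follows that
$$\frac1m\sum_\chi\mathbb E_\chi\sum_{t=1}^n\varepsilon\big(1-b_\chi(I_t)\big)\ge\varepsilon n\Big(1-\frac1m-\frac18\Big)\ge\frac38\varepsilon n.\tag{14}$$

*The term without $C$.* Set $W=0$, and let $Y_t\in\{\frac12,1\}$ have mean $\frac34+\varepsilon b_\chi(I_t)$. The divergence in slot $t$ is at most $22\varepsilon^2b_\chi(I_t)$. So the left side of (13) is at most $22\varepsilon^2n/m$.

Thus (13) holds for $\varepsilon=a\,n^{-1/(s+2)}$, where $a>0$ is sufficiently small in terms of $r$. Inequality (14) gives the required bound.

*The term with $C$.* Regret is nondecreasing in $C$, so assume $0<C\le n$. Modify the policy so that it stops switching after $n_0=\lfloor\varepsilon n/C\rfloor$ switches. Whenever this changes the play, the original policy has paid more than $\varepsilon n$. It therefore suffices to bound from below the loss in (14) for the modified policy.

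We use the random walk of [19]. Let $\ell_n=\lfloor\log_2n\rfloor+1$. Let $\rho(t)$ be $t$ minus the largest power of two that divides $t$. Put $W_0=0$ and
$$W_t=W_{\rho(t)}+\xi_t,$$
where the $\xi_t$ are independent centered Gaussians with standard deviation $1/(16\ell_n)$. Each $W_t$ is a sum of at most $\ell_n$ increments. Each slot belongs to at most $\ell_n$ of the intervals $(\rho(t),t]$.

Let $Y_t=\frac34+\varepsilon b_\chi(I_t)+W_t$, ignoring for now the restriction $|W_t|\le\frac14$. With the convention $b_\chi(I_0)=0$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\chi)=128\ell_n^2\varepsilon^2\sum_{t=1}^n\mathbb E_0\big(b_\chi(I_t)-b_\chi(I_{\rho(t)})\big)^2.$$
For each $t$, the squares sum over $\chi$ to at most $2$. They vanish unless $(\rho(t),t]$ contains slot $1$ or a switch. Hence the left side of (13) is at most $256\ell_n^3\varepsilon^2(n_0+1)/m$. So (13) holds for
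$$\varepsilon=a\,(C/n)^{1/(s+3)}\,\ell_n^{-2},$$
where $a>0$ is sufficiently small in terms of $r$.

To obtain an admissible environment, clip each $W_t$ to $[-\frac14,\frac14]$. The probability that any clipping occurs is at most $2ne^{-8\ell_n}\le1/8$. If none occurs, the play is unchanged. So clipping reduces (14) by at most $\varepsilon n/8$, and the regret is at least $\varepsilon n/4$.

*General $S$.* Use $S$ independent copies of either construction, each of length $n=\lfloor T/S\rfloor$. Give all arms equal rewards in the remaining slots. The comparator plays a maximizer of $b_\chi$ in each copy. Conditioning on the earlier copies shows that the lower bounds add. Since $Sn\ge T/2$ and $n\le T/S$, the larger of the two resulting bounds is the one claimed.

All the randomness defining $(F_t)$ is drawn before play. Some fixed sequence therefore attains the average. ∎

For fixed $d$ and $L$, Theorems 1–3 determine the minimax regret up to logarithmic factors. It is $T\varepsilon_{r/2}$ with sub-reward feedback and $T\varepsilon_r$ with total feedback. Setting $S=1$ gives Table I.

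## IV. Application to Cellular Coverage Optimization

### A. Coverage and Leakage

Consider $d$ small cells with powers $P_i=P_{\min}+x_i(P_{\max}-P_{\min})$, where $P_{\min}>0$. Let $G_{iu}$ be the gain from cell $i$ to user $u$, let $P_m$ be the received macro power, and let $N_0$ be the noise power. As in [1], suppose that a small-cell user is disturbed only by the macrocell and by noise. The rates of a small-cell user $u$ served by cell $i$, and of a macro user $v$, are
$$R_u=\log\Big(1+\frac{G_{iu}P_i}{P_m+N_0}\Big),\qquad R_v=\log\Big(1+\frac{P_m}{N_0+\sum_iG_{iv}P_i}\Big).$$
The objective of [1], extended to several cells, is $\alpha\sum_u\log R_u+(1-\alpha)\sum_v\log R_v$.

The coverage term is concave in $x$. It remains concave if the rates $R_u$ are capped, or if the worst small-cell user replaces the sum. Both changes create the kinks that defeat arguments based on smoothness.

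The leakage term is convex. Indeed,
$$\log(1+P_m/w)=\int_0^{P_m}\frac{dt}{w+t}$$
is an integral of log-convex functions of $w$, and is therefore log-convex. Averaging over user positions and fading preserves both shapes.

Assume that the reported sub-rewards and their Lipschitz constants have known bounds, so that they can be normalized. Theorem 1 then applies, with $r$ equal to the number of cells whose signals can reach macro users. These cells must be identified in advance. The gains need not be known, and they may change in every slot. For a single cell without switching costs, the regret is at most $T^{3/5}$ up to logarithms, where a generic Lipschitz policy guarantees $T^{2/3}$.

### B. Mutual Interference

Suppose instead that the cells interfere with one another and each user attaches to the strongest cell. The rate is then $V_u-V'_u$, where
$$V_u=\log\Big(N_0+\sum_iG_{iu}P_i\Big),\qquad V'_u=\log\Big(N_0+\min_i\sum_{j\ne i}G_{ju}P_j\Big).$$
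Both functions are concave in $x$. A capped rate has the same form:
$$\min\{V_u-V'_u,R_{\max}\}=\min\{V_u,V'_u+R_{\max}\}-V'_u.$$
If users report both the total received power and the interference, the capped sum rate satisfies Assumption 1 after normalization, with $r=d$. The Lipschitz constant can be as large as the signal-to-noise ratio, but it enters Theorem 1 only through a logarithm.

## V. Conclusion

The decomposition used in [1] has a precise value even without a parametric model. For bounded Lipschitz rewards with a concave part and a convex part, the regret exponent is set by the number of coordinates in the convex part. Observing the parts separately halves that number, with or without switching costs.

Several questions remain open. Algorithm 1 optimizes over a net of a function class, so we make no claim about running time and report no simulations. We have not optimized the factor $d^6$ or the logarithms, and the constants grow at least exponentially with $r$. Finally, the coordinates of the convex part are assumed to be known, and we do not determine the cost of learning them.

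## References

[1] C. Shen, R. Zhou, C. Tekin, and M. van der Schaar, "Generalized global bandit and its application in cellular coverage optimization," *IEEE J. Sel. Topics Signal Process.*, vol. 12, no. 1, 2018.

[2] O. Atan, C. Tekin, and M. van der Schaar, "Global bandits," arXiv:1503.08370.

[3] Z. Wang and C. Shen, "Small cell transmit power assignment based on correlated bandit learning," *IEEE J. Sel. Areas Commun.*, vol. 35, 2017.

[4] K. Wang, B. Wilder, S. Suen, B. Dilkina, and M. Tambe, "Improving GP-UCB algorithm by harnessing decomposed feedback," in *Proc. ECML PKDD Workshops*, 2019.

[5] R. Astudillo and P. Frazier, "Bayesian optimization of composite functions," in *Proc. ICML*, 2019.

[6] M. Simchowitz, K. Jamieson, J. Suchow, and T. Griffiths, "Adaptive sampling for convex regression," arXiv preprint, 2018.

[7] M. Castiglioni, A. Lunghi, and A. Marchesi, "The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms," arXiv:2602.10868, 2026.

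[8] R. Kleinberg, "Nearly tight bounds for the continuum-armed bandit problem," in *Proc. NIPS*, 2004.

[9] R. Kleinberg, A. Slivkins, and E. Upfal, "Bandits and experts in metric spaces," *J. ACM*, vol. 66, 2019.

[10] Y. Liu, Y. Wang, and A. Singh, "Smooth bandit optimization: Generalization to Hölder space," in *Proc. AISTATS*, 2021.

[11] S. Bubeck and R. Eldan, "Multi-scale exploration of convex functions and bandit convex optimization," in *Proc. COLT*, 2016.

[12] T. Lattimore, "Improved regret for zeroth-order adversarial bandit convex optimisation," *Math. Statist. Learn.*, vol. 2, 2020.

[13] T. Lattimore, "Bandit convex optimisation," arXiv:2402.06535.

[14] T. Lattimore and C. Szepesvári, "Exploration by optimisation in partial monitoring," in *Proc. COLT*, 2020.

[15] T. Lattimore and A. György, "Mirror descent and the information ratio," in *Proc. COLT*, 2021.

[16] D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan, "On the complexity of adversarial decision making," in *Proc. NeurIPS*, 2022.

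[17] M. Herbster and M. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, 1998.

[18] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *Proc. ICML*, 2012.

[19] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *Proc. STOC*, 2014.

[20] R. Horst and N. V. Thoai, "DC programming: Overview," *J. Optim. Theory Appl.*, vol. 103, 1999.

[21] H. H. Kha, H. D. Tuan, and H. H. Nguyen, "Fast global optimal power allocation in wireless networks by local D.C. programming," *IEEE Trans. Wireless Commun.*, vol. 11, 2012.

[22] E. M. Chayti and M. Jaggi, "Stochastic difference-of-convex optimization with momentum," arXiv:2510.17503, 2025.

[23] J. Ji, J.-S. Pang, and R. Xu, "Online optimization of difference-of-convex compositions with smooth mappings," arXiv:2607.19553, 2026.

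[24] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[25] G. Ewald, D. G. Larman, and C. A. Rogers, "The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space," *Mathematika*, vol. 17, 1970.

[26] S. Arya, G. D. da Fonseca, and D. M. Mount, "Optimal approximate polytope membership," in *Proc. SODA*, 2017.

[27] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2014.

[28] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
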